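# Submodular Sequences on Hypergraphs: The Power and Limits of Value Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Mitrovic, Feldman, Krause and Karbasi, a sequence of vertices is valued by a monotone submodular function of the directed hyperedges it induces. Their guarantee deteriorates with the degree. We ask what is possible without a degree bound, when value queries are counted and computation is unrestricted.

For hypergraphs with $m$ hyperedges, we give a randomized $O(m^{1/3})$-approximation that uses $O(m^3\log m)$ queries. It applies to monotone submodular maximization under any known constraint. When the rank and the number of vertices are unrestricted, it is optimal up to a factor $O((\log m)^{1/3})$ among algorithms making $\mathrm{poly}(m)$ queries.

For hypergraphs of fixed rank $r$ on $n$ vertices, polynomially many queries give an $O(n^{0.2325r})$-approximation. For every sufficiently large fixed $r$, they cannot give an $n^{cr}$-approximation, where $c>0$ is an absolute constant. This lower bound is unconditional and holds for acyclic hypergraphs.

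## 1 Introduction

### 1.1 Preliminaries and Related Work

For $h:2^E\to\mathbb R_{\ge0}$, write $h(A\mid B)=h(A\cup B)-h(B)$. The function is **monotone** if these marginal values are non-negative. A monotone function is **submodular** if $h(e\mid B)$ never increases as $B$ grows. A **value query** asks for $h(A)$ on any one set $A\subseteq E$.

For sets of $k$ items, the power of value queries is known. The greedy algorithm obtains a $1-1/e$ fraction of the optimum, and polynomially many queries cannot obtain a larger constant fraction, however much computation is allowed (Nemhauser and Wolsey, 1978). We study the same question for sequences.

Tschiatschek et al. (2017) valued a sequence through the edges it induces in a directed acyclic graph. Mitrovic et al. (2018) allowed arbitrary directed hypergraphs and obtained an $O(r\Delta)$-approximation for rank $r$, degree $\Delta$ and large $k$. Mitrovic et al. (2019) sharpened the constant. They also excluded a factor $n^{1/(\log\log n)^{O(1)}}$ in polynomial time under the exponential time hypothesis.

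When the objective just counts edges, the model contains Densest $k$-Subhypergraph. Polynomial-time algorithms give polynomial factors for that problem (Bhaskara et al., 2010; Chlamtáč et al., 2016), with exponent about $r/2$ for large $r$ (Taylor, 2016). A conjecture of Chlamtáč et al. (2017) places a barrier at $n^{(r-1)/4}$. Such hardness results concern computation, and say nothing about how much must be learned about the objective.

The general tool on the query side is due to Goemans et al. (2009). It learns a monotone submodular function on $m$ elements everywhere within a factor $O(\sqrt m\log m)$, and so gives that factor under any known constraint. Learning everywhere cannot be done much better. Balcan and Harvey (2011) proved a $\tilde\Omega(m^{1/3})$ lower bound for distributional learning, and both of our lower bounds build on their construction.

### 1.2 Problem Description

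A directed hypergraph $H=(V,E)$ has $n$ vertices and $m$ hyperedges. Each hyperedge is a non-empty sequence of distinct vertices, and the **rank** is the largest length of a hyperedge. A sequence $\sigma$ of distinct vertices **induces** the set $E(\sigma)$ of hyperedges that are subsequences of $\sigma$. We call $H$ **acyclic** if one sequence induces all of $E$.

Given $H$, an integer $k$, and query access to a monotone submodular $h:2^E\to\mathbb R_{\ge 0}$, the goal is to maximize
$$f(\sigma)=h(E(\sigma))\qquad\text{subject to }|\sigma|\le k.$$
An **$\alpha$-approximation** is a sequence of value at least $\mathrm{OPT}/\alpha$. We assume $h(\varnothing)=0$, since a guarantee for $h-h(\varnothing)$ implies the same guarantee for $h$. Logarithms are binary.

Only queries are counted. **Our algorithms may use exponential time between queries.**

### 1.3 Our Contributions

With polynomially many queries, we obtain the following factors.

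| Setting | Achievable | Necessary |
|---|---|---|
| $m$ hyperedges, unrestricted rank and $n$ | $O(m^{1/3})$ | $\Omega((m/\log m)^{1/3})$ |
| $n$ vertices, fixed rank $r$ | $O(n^{0.2325r})$ | $n^{\Omega(r)}$, for large $r$ |

The first row determines the optimal exponent. It shows that maximizing a submodular function needs less information than learning it everywhere, whatever the constraint.

The second row determines the exponent up to an absolute constant. For $r\ge15$, its upper bound lies below the conjectured polynomial-time barrier.

**Paper Organization.** Section 2 states the results, Section 3 proves them, and Section 4 gives two applications.

## 2 Theoretical Results

### 2.1 General Hypergraphs

Call $F\subseteq E$ **feasible** if $F\subseteq E(\sigma)$ for some $\sigma$ with $|\sigma|\le k$. It suffices to find a valuable feasible set. Our first algorithm uses only that the feasible family is known and closed under taking subsets.

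The optimum lies between the best value of a feasible singleton and $m$ times that value. By trying $O(\log m)$ scalings of $h$, we may therefore assume $2\le\mathrm{OPT}<4$.

A **candidate** is a probability vector $y$ on $E$ with feasible support, whose entries are multiples of $1/m$. It is a guess of how the value of an optimal solution is divided among its edges. Write $y(F)=\sum_{e\in F}y_e$.

> **Algorithm 1: Candidate-Elimination**
>
> 1. Let $q=\lceil m^{1/3}\rceil$ and $b=1/(3q)$. Let $\mathcal Y$ be the set of all candidates.
> 2. Repeat $1200m^2$ times, or until $\mathcal Y$ is empty:
>    - Draw $q$ independent uniform members of $\mathcal Y$, with supports $S_1,\dots,S_q$.
>    - If $h(S_i)>b$ for some $i$, return $S_i$.
>    - Let $R=S_1\cup\dots\cup S_q$. Query $h(R)$, and $h(R\cup\{e\})$ for each $e\in E$.
>    - Delete every $y\in\mathcal Y$ such that $y(S_1)>b$ or $h(R)+\sum_e\min\{y_e,h(e\mid R)\}<1$.

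**Theorem 2.1.** *For every known family of feasible sets that is closed under subsets, Algorithm 1, run at each scaling, finds a $12\lceil m^{1/3}\rceil$-approximation with probability at least $4/5$. It makes $O(m^3\log m)$ queries.*

The two deletion tests complement each other. If candidates overlap heavily, then one poor candidate refutes many others. If they overlap lightly, then a union of poor candidates meets a typical candidate in many separate places, and exhausts its value.

**Theorem 2.2.** *Suppose a randomized algorithm makes at most $Q\ge1$ queries and finds an $\alpha$-approximation with probability at least $1/2$ on every instance with $m$ hyperedges. Then $\alpha=\Omega\big((m/\log(Qm))^{1/3}\big)$.*

The hard hypergraphs in Theorem 2.2 may have rank and number of vertices exponential in $m$. The lower bound of the next subsection uses hypergraphs of polynomial size.

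### 2.2 Hypergraphs of Bounded Rank

Let $\kappa=(5-\sqrt{13})/6<0.2325$.

**Theorem 2.3.** *Fix $r$ and $\varepsilon>0$. On hypergraphs of rank at most $r$, a randomized algorithm making $n^{O_{r,\varepsilon}(1)}$ queries finds an $O(n^{\kappa r+\varepsilon})$-approximation with probability at least $2/3$.*

The algorithm narrows the hypergraph down until no simple restriction helps. It then samples vertices if the remainder is dense, and runs Algorithm 1 if it is sparse.

**Theorem 2.4.** *There are absolute constants $c>0$ and $r_0$ with the following property. For every fixed $r\ge r_0$ and infinitely many $n$, there are an acyclic hypergraph of rank at most $r$ on $n$ vertices, a budget $k$, and a distribution over monotone submodular objectives on which every algorithm making at most $n^{(\log n)/20}$ queries finds an $n^{cr}$-approximation with probability $o(1)$.*

**Remarks:** The proof gives a very small $c$ and a very large $r_0$. Its main task is to build a hypergraph with superpolynomially many good solutions that share few edges, such that every other solution is mostly explained by a short list of structured sets.

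## 3 Proofs

### 3.1 Proof of Theorem 2.1

Fix the scaling for which $2\le\mathrm{OPT}<4$.

**Observation 3.1.** *Some candidate is never deleted.*

*Proof.* Order an optimal feasible set, and give each element its marginal value with respect to its predecessors. Rounding down to multiples of $1/m$ leaves a total of at least $1$. Decrease entries further until the total is $1$.

By submodularity, the resulting candidate $y^*$ satisfies $y^*(F)\le h(F)$ for all $F$. It therefore survives the first test, which is applied only when $h(S_1)\le b$. For the second test, let $F=\{e:h(e\mid R)<y^*_e\}$. Then $y^*(F)\le h(F)\le h(R)+\sum_{e\in F}h(e\mid R)$. Adding $y^*(E\setminus F)$ to both sides shows that $y^*$ survives. ∎

**Lemma 3.2.** *Fix $\mathcal Y$ at the start of a round, and let $y$ be an independent uniform member of it. With probability at least $\eta=1/(400m)$, the round either returns a set or deletes $y$.*

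*Proof.* Suppose not, and let $S$ be the support of $y$. Then $\Pr[h(S)>b]<\eta$, and $\Pr[y(S_i)>b]<\eta$ for every $i$. In particular,
$$\mathbb E\,h(S)\le b+4\eta\le 0.35/q,\qquad \mathbb E\,h(R)\le0.35 .$$
Define $x_e=\mathbb E\,y_e$, $p_e=\Pr[e\in S]$ and $u_e=\mathbb E\,h(e\mid R)$. Let $R_i=S_1\cup\dots\cup S_i$ and $D_i=h(S\cap R_i)-h(S\cap R_{i-1})$.

For each $e\in S\cap S_i$, monotonicity and submodularity give $D_i\ge h(e\mid R_{i-1})$. Hence
$$\sum_{e\in S_i}y_e\,h(e\mid R_{i-1})\le y(S_i)D_i\le bD_i+4\cdot\mathbf 1[y(S_i)>b].$$
Since $y$, $S_i$ and $R_{i-1}$ are independent, the left side has expectation at least $\sum_e x_ep_eu_e$. Average over $i$ and use $\sum_iD_i\le h(S)$ to get
$$\sum_e x_ep_eu_e\le\frac{b\,\mathbb E\,h(S)}{q}+4\eta\le\frac{0.13}{m}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_e\min\{y_e,h(e\mid R)\}\le\sum_e\min\{x_e,p_eu_e\}\le\sum_e\sqrt{x_ep_eu_e}\le\sqrt{0.13}.$$
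The quantity in the second test thus has expectation less than $3/4$. It is below $1$ with probability at least $1/4$, which contradicts our assumption. ∎

*Proof of Theorem 2.1.* There are at most $\binom{2m-1}{m}\le4^m$ candidates. Regard a return as deleting all of them. By Lemma 3.2, the expected number left at the end is at most $4^m(1-\eta)^{1200m^2}\le1/5$. By Observation 3.1, at least one is left unless the algorithm has returned.

A returned set has value greater than $b>\mathrm{OPT}/(12q)$. Each round makes $O(m)$ queries, and there are $O(\log m)$ scalings. ∎

### 3.2 Proof of Theorem 2.2

We begin with a weighted form of the construction of Balcan and Harvey (2011). Consider indexed sets $C_j\subseteq E$ with capacities $b_j>0$. For a set $J$ of indices, define
$$C(J)=\bigcup_{j\in J}C_j,\qquad b(J)=\sum_{j\in J}b_j,\qquad \mathrm{ov}(J)=\sum_{j\in J}|C_j|-|C(J)|.$$

**Lemma 3.3.** *Suppose that $\mathrm{ov}(J)\le b(J)/2$ whenever $b(J)\le4T$. Let $\mathcal P$ be a set of indices $j$ with $|C_j|\ge2T$ and a common capacity $b\le T$. Then there are monotone submodular functions $h$ and $h_j$, for $j\in\mathcal P$, all zero on $\varnothing$, such that:*

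1. *$h(\{e\})\le1$ for all $e$, and $h(C_i)\le b_i$ for all $i$.*
2. *$h_j(C_j)=T$.*
3. *If an algorithm makes $Q$ queries to $h_j$ for a uniform $j\in\mathcal P$, and outputs $F$, then $h_j(F)=h(F)$ except with probability at most $2T(Q+1)/(b|\mathcal P|)$.*

*Proof.* Let
$$\varphi(F,J)=b(J)-\sum_{j\in J}|C_j|+|F\cup C(J)|,\qquad h(F)=\min\Big\{T,\min_{b(J)\le2T}\varphi(F,J)\Big\}.$$
The function $\varphi$ is jointly submodular, being a coverage function plus a modular one. If $b(J)\le4T$, then $\varphi(F,J)\ge b(J)-\mathrm{ov}(J)\ge b(J)/2$. It follows that $h(\varnothing)=0$, and that $h(F)\le\varphi(F,J)$ whenever $b(J)\le 4T$. Clearly $h$ is monotone.

Suppose $h(F)$ and $h(F')$ are below $T$, with minimizers $J$ and $J'$. Then
$$h(F\cup F')+h(F\cap F')\le\varphi(F\cup F',J\cup J')+\varphi(F\cap F',J\cap J')\le h(F)+h(F').$$
If one of the two values equals $T$, the outer inequality follows from monotonicity. So $h$ is submodular. Item 1 follows from the choices $J=\varnothing$ and $J=\{i\}$, together with $h\le T$.

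Define $h_j$ in the same way, with the index $j$ removed. If $j\notin J$ and $b(J)\le2T$, then
$$\varphi(C_j,J)=b(J)+|C_j|-\mathrm{ov}(J\cup\{j\})\ge|C_j|-b/2\ge T,$$
which proves item 2.

For a fixed $F$, we can have $h_j(F)\ne h(F)$ only if $h(F)<T$ and $j$ belongs to a fixed minimizer for $F$. This happens for at most $2T/b$ indices in $\mathcal P$. Fix the algorithm's random bits, run it on $h$, and apply this bound to its queries and its output. This proves item 3. ∎

**Observation 3.4.** *Every family $\mathcal F\subseteq2^E$ that contains all singletons and is closed under subsets is the feasible family of a hypergraph with $|E|$ hyperedges.*

*Proof.* For each minimal non-member $\{e_1,\dots,e_l\}$, create a group of new vertices $v_1,\dots,v_l$. Assign the pair $(v_i,v_{i+1})$ to $e_i$, with indices modulo $l$. The hyperedge of $e$ consists of a private vertex followed by its assigned pairs, in a fixed order of the groups. Let $k=n$.

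A non-member of $\mathcal F$ would need a cyclic order in some group, so it cannot be induced. A member of $\mathcal F$ prescribes only disjoint paths in each group. It is induced by listing the private vertices and then the groups, each in a suitable order. ∎

*Proof of Theorem 2.2.* Let $b=\lceil\log(Qm)\rceil+6$ and $\tau=\lfloor(m/(512b))^{1/3}\rfloor$. We may assume $\tau\ge1$. Put $T=\tau b$, and form $2T$ disjoint groups of $256\tau^2$ elements of $E$.

Choose $2^{b-2}$ sets $C_j$ independently, each with one uniform element from every group, and give each capacity $b$. Fix $J$ with $|J|=i\le4\tau$. Then $\mathrm{ov}(J)$ counts the choices, out of $2Ti$, that repeat an earlier choice. Each does so with conditional probability at most $i/(256\tau^2)$. With $s=\lceil bi/2\rceil$,
$$\Pr[\mathrm{ov}(J)\ge s]\le\binom{2Ti}{s}\Big(\frac{i}{256\tau^2}\Big)^s\le(e/16)^s\le2^{-bi}.$$
A union bound gives failure probability at most $\sum_{i\ge1}4^{-i}<1$. So some choice of sets satisfies the hypothesis of Lemma 3.3, with $\mathcal P$ containing all indices.

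Using Observation 3.4, let the feasible sets be the singletons and the subsets of the sets $C_j$. On these, $h$ is at most $b$, while the optimum of each $h_j$ is $\tau b$. The exceptional probability in item 3 is at most $2\tau(Q+1)/2^{b-2}\le1/4$. Hence $\alpha\ge\tau$. ∎

### 3.3 Proof of Theorem 2.3

Fix a small $\delta>0$ and let $n$ be large. We write $A\lesssim B$ for $A\le n^{O_r(\delta)}B$. If $k<r$ we can try all sequences, so assume $k\ge r$.

**Reduction to boxes.** Color the vertices independently and uniformly with $1,\dots,r$. Keep a hyperedge if its $j$th vertex has color $j$ for every $j$. Pad short hyperedges using one dummy vertex of each color. This gives a set of tuples $G_0\subseteq V_1\times\dots\times V_r$.

A **box** is a product of subsets of the $V_j$. Listing a box in order of color induces all its tuples in $G_0$. Each hyperedge is kept with probability at least $r^{-r}$. By submodularity, with probability $\Omega_r(1)$ some box with sides at most $k$ has value $\Omega_r(\mathrm{OPT})$, and we can repeat the coloring to boost this probability.

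Conversely, a box with sides at most $k\log^2n$ splits into polylogarithmically many boxes with sides at most $\lfloor k/r\rfloor$. By subadditivity, it suffices to find a valuable box with sides at most $k\log^2 n$.

**Reduction to unit values.** Order the edges of an optimal box with sides at most $k$, and group them dyadically by marginal value. This gives a set $O$ in that box and a number $w$ such that $w|O|\gtrsim\mathrm{OPT}$ and $h(F)\ge w|F|$ for all $F\subseteq O$. We try $O(\log n)$ values of $w$, and define
$$g(F)=\min_{F'\subseteq F}\big(h(F')/w+|F\setminus F'|\big).$$
This standard truncation is monotone and submodular. It satisfies $g\le h/w$ and $g(F)\le|F|$, with $g(F)=|F|$ for $F\subseteq O$. Submodular minimization evaluates it with polynomially many queries (Schrijver, 2000). We must find a box of $g$-value $\gtrsim|O|n^{-\kappa r}$.

For a non-empty set $G$ of tuples and $I\subseteq[r]$, let $G_I$ be its projection to $I$. Put
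$$\Pi(G)=\prod_j|G_j|,\qquad \varrho_I(G)=|G_I|\Big/\prod_{j\in I}|G_j|.$$
The **degree** of $z\in G_I$ is the number of tuples of $G$ extending it. Call $G$ **regular** if, for each $I$, these degrees agree up to a factor $(\log n)^{O_r(1)}$. The following decomposition is standard; compare Alon et al. (2007).

**Observation 3.5.** *Every $G$ can be partitioned into polylogarithmically many regular parts.*

*Proof.* Group the tuples by the dyadic degrees of all their projections. There are $L=(\log n)^{O_r(1)}$ groups. In the largest group $G'$, the degrees for $I$ are at most $2L|G'|/|G'_I|$.

While some projection has positive degree below $|G'|/(2^{r+1}|G'_I|)$, delete its tuples, keeping these thresholds fixed. At least half of $G'$ remains, and it is regular. Remove this part from $G$ and repeat. ∎

**Sampling.** Let $G$ be regular, and let $p_1,\dots,p_r,\theta$ be powers of two in $[n^{-r-1},1]$. Pick each vertex of $G_j$ with probability $p_j$, and mark each edge with probability $\theta$, all independently. Let $R$ be the set of marked edges whose vertices are all picked.

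For $e\in G$, let $R_e$ be the set of marked edges other than $e$ whose vertices are each picked or in $e$. Put $\mu_e=\mathbb E\,g(e\mid R_e)$. Conditioned on $e\in R$, the set $R\setminus\{e\}$ is distributed as $R_e$. So submodularity gives
$$\mathbb E\,g(R)\ge\theta\prod_jp_j\sum_{e\in G}\mu_e.\tag{1}$$
By repeated sampling, estimate every $\mu_e$ within $1/8$ with high probability. Let $G^+$ contain the edges whose estimate is at least $3/8$.

**The algorithm.** Start with $\mathcal G_0=\{G_0\}$. Obtain $\mathcal G_{i+1}$ from $\mathcal G_i$ by adding the following **children** of every regular part $G$ of every member of $\mathcal G_i$:

- the sets $G^+$, for all choices of the sampling parameters;
- the sets $\{e\in G:(z,e_j)\in G_{I\cup\{j\}}\}$, for all $I$, $j\notin I$ and $z\in G_I$.

The second kind is a version of the "hair" step of Bhaskara et al. (2010). Discard empty sets, and continue for $\lceil r/\delta^2\rceil+1$ levels.

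On every regular part, draw polynomially many samples for each choice of parameters. Also run Algorithm 1 on that part, $O(\log n)$ times, with objective $g$ and with the sets inside boxes of side $k$ as the feasible family. Keep the best box found with sides at most $k\log^2n$. The total number of queries is polynomial.

*Proof of Theorem 2.3.* Define
$$\Psi(G)=\frac{|O\cap G|}{\Pi(G)^\kappa|G|^\delta},\qquad\Psi_i=\max_{G\in\mathcal G_i}\Psi(G).$$
We have $|O|(n+1)^{-(\kappa+\delta)r}\le\Psi_0\le\Psi_1\le\dots\le|O|$. Hence $\Psi_{i+1}\le n^{\delta^2}\Psi_i$ for some $i\le r/\delta^2$.

Among the regular parts of a maximizer for $\Psi_i$, let $G$ contain the most edges of $O$. Let $F$ be the largest regular part of $O\cap G$. The quantity $\psi=|F|\,\Pi(G)^{-\kappa}|G|^{-\delta}$ is at least $\Psi_i/\mathrm{polylog}(n)$. Therefore
$$\Psi(G')\le n^{2\delta^2}\psi\quad\text{for every child }G'\text{ of }G.\tag{2}$$
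It suffices to find value $\gtrsim|F|\,\Pi(G)^{-\kappa}$. Write $\varrho=\varrho_{[r]}(G)$.

*Sparse case: $\varrho\le\Pi(G)^{-\kappa/(1-\kappa)}$.* Our choice of $\kappa$ satisfies $1-\kappa/(1-\kappa)=3\kappa$. Thus $|G|\le\Pi(G)^{3\kappa}$, and Theorem 2.1 gives value $\Omega(|F|/|G|^{1/3})$, as required.

*Dense case: $\varrho>\Pi(G)^{-\kappa/(1-\kappa)}$.* Fix $I$ and $j\notin I$, and let $I'=I\cup\{j\}$. Choose $z\in F_I$ with at least $|F_{I'}|/|F_I|$ extensions in $F_{I'}$. By regularity of $F$ and $G$, the corresponding child $G'$ satisfies
$$|F\cap G'|\gtrsim|F|\frac{\varrho_{I'}(F)}{\varrho_I(F)},\qquad|G'_j|\lesssim|G_j|\frac{\varrho_{I'}(G)}{\varrho_I(G)}.$$
So (2) gives $\varrho_{I'}(F)/\varrho_I(F)\lesssim(\varrho_{I'}(G)/\varrho_I(G))^\kappa$. Multiply these inequalities along a chain of index sets, and use $\varrho_I(G)\ge\varrho$. For every $I$ we get
$$\varrho_I(F)/\varrho_I(G)\lesssim\varrho^{\kappa-1}.\tag{3}$$

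Choose $p_j$ between $|F_j|/(2|G_j|)$ and $|F_j|/|G_j|$, and let $R^*=\bigcup_{e\in F}R_e$. An edge of $R^*$ is marked, agrees with a member of $F$ on some index set $I$, and has its other vertices picked. By regularity and (3),
$$\mathbb E|R^*|\lesssim\theta\sum_I|F_I|\frac{|G|}{|G_I|}\prod_{j\notin I}p_j\lesssim\theta|G|\prod_jp_j\cdot\varrho^{\kappa-1}.$$
Take the largest allowed $\theta$ with $\mathbb E|R^*|\le|F|/4$. Then
$$\theta|G|\prod_jp_j\gtrsim|F|\varrho^{1-\kappa}\ge|F|\,\Pi(G)^{-\kappa}.\tag{4}$$
If $\theta<1$, this follows from maximality. If $\theta=1$, it follows from (3) with $I=[r]$.

Next,
$$\sum_{e\in F}\mu_e\ge\mathbb E\,g(F\mid R^*)\ge|F|-\mathbb E|R^*|\ge\tfrac34|F|.$$
Since $\mu_e\le1$, at least half of $F$ has $\mu_e\ge1/2$ and so lies in $G^+$. Applying (2) to $G^+$ gives $|G^+|\ge n^{-3\delta}|G|$. Every edge of $G^+$ has $\mu_e\ge1/4$. By (1) and (4), $\mathbb E\,g(R)\gtrsim|F|\,\Pi(G)^{-\kappa}$.

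Each sampled side has expected size at most $k$, so it exceeds $k\log^2n$ with probability $n^{-\omega(1)}$. Since $g$ is polynomially bounded, repeated sampling finds a suitable box with high probability. Taking $\delta$ small enough completes the proof. ∎

### 3.4 Proof of Theorem 2.4

We use the Balog–Szemerédi–Gowers theorem (Gowers, 1998) and the polynomial Freiman–Ruzsa theorem (Gowers et al., 2025) in the following combined form. Analyzing linearity tests by this route goes back to Samorodnitsky (2007).

**Fact 3.6.** *There is an absolute constant $\lambda_0$ such that the following holds for all $L\ge2$. If $A\subseteq\mathbb F_2^N$ has at least $|A|^3/L$ solutions of $a_1+a_2=a_3+a_4$, then some coset of a subspace of size at most $|A|$ contains at least $|A|/L^{\lambda_0}$ points of $A$.*

We also use bounded-degree expanders (see Hoory et al., 2006). There is a constant $\Delta_0$ such that, for every $t$, some graph on $t$ nodes has maximum degree at most $\Delta_0$, and every set of $s\le t/2$ nodes has at least $s$ outgoing edges.

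Let $d=11$ and $\beta=1/50$. We fix three more absolute constants, in this order: a small $\gamma$, a much smaller $\eta$, and a large integer $D$. Constants hidden by $O(\cdot)$ do not depend on these three. The even integer $\ell$ tends to infinity.

#### A family of separated subspaces

Let $X=\mathbb F_2^\ell$. A **point** is a pair $(x,y)\in X\times X$, with **position** $x$. We need the standard fact that random linear maps expand dimension.

**Lemma 3.7.** *For large $\ell$, there are invertible $\ell\times\ell$ matrices $A_1,\dots,A_d$ and $(\ell/2)\times\ell$ matrices $B_1,\dots,B_d$ with the following property. For every subspace $Y\subseteq X$ of dimension $s\le\beta\ell$, both $\sum_jB_jY$ and $\sum_jA_j^{\mathsf T}Y$ have dimension at least $6s$.*

*Proof.* Choose all matrices uniformly. For either sum, the images of a basis of $Y$ are $11s$ independent uniform vectors. Each lies in the span of its predecessors with probability at most $2^{-\ell/4}$. So at least $5s$ of them do with probability at most $2^{11s-5s\ell/4}$.

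There are at most $2^{s\ell}$ choices of $Y$, so the total failure probability is $o(1)$. All the $A_j$ are invertible with probability at least $4^{-d}$. ∎

Define
$$\Lambda(M)=\sum_jB_jMA_j,\qquad\mathcal R=\Big\{\big((A_jx,y_j)\big)_{j\le d}: x,y_1,\dots,y_d\in X,\ \sum_jB_jy_j=0\Big\}.$$
Here $M$ is an $\ell\times\ell$ matrix, so $|\ker\Lambda|\ge2^{\ell^2/2}$. Let $S_M=\{(x,Mx):x\in X\}$. For $\ell$-dimensional subspaces $S,S'$ of $X\times X$, put
$$s(S)=\dim(S\cap(0\times X)),\quad\nu(S)=\dim(\mathcal R\cap S^d),\quad\mathrm{dist}(S,S')=\ell-\dim(S\cap S').$$
The last quantity is a metric, and $s$ is 1-Lipschitz for it. We also have $\mathrm{dist}(S_M,S_{M'})=\operatorname{rank}(M-M')$, $\nu(S_M)=\ell-\operatorname{rank}\Lambda(M)$, and
$$\dim\big(\mathcal R\cap(S_1\times\dots\times S_d)\big)\le\nu(S)+\sum_j\mathrm{dist}(S,S_j).\tag{5}$$

**Observation 3.8.**

- *(a) If $\operatorname{rank}M\le\beta\ell$, then $\operatorname{rank}\Lambda(M)\ge\operatorname{rank}M$.*
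- *(b) If $s(S)\le\beta\ell$, then $\nu(S)\le\ell-s(S)$.*

*Proof.* (a) Factor $M$ through dimension $s=\operatorname{rank}M$. Then $\Lambda(M)$ is a product of two matrices with inner dimension $11s$, each of rank at least $6s$ by Lemma 3.7. Sylvester's inequality gives rank at least $s$.

(b) Let $s=s(S)$. The positions of $S$ form a subspace of codimension $s$. Applying Lemma 3.7 to its annihilator leaves at most $\ell-6s$ dimensions for $x$. When $x=0$, the vectors $y_j$ range over $11s$ dimensions and obey at least $6s$ independent equations. The total is at most $\ell-s$. ∎

Suppose $s(S)\le\beta\ell$. Call $S$ **rich** if $\nu(S)\ge(1-\gamma)\ell$, and **poor** otherwise.

**Lemma 3.9.** *Being at distance at most $\beta\ell/2$ is an equivalence relation on rich subspaces. There is a set $\mathcal M\supseteq\ker\Lambda$ with one matrix $M$ per class, such that all members of the class are within $27\gamma\ell$ of $S_M$. Distinct members of $\mathcal M$ differ by a matrix of rank at least $\beta\ell/4$.*

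*Proof.* A rich $S$ has $s(S)\le\gamma\ell$ by Observation 3.8(b). So it is within $\gamma\ell$ of some $S_M$, and (5) gives $\operatorname{rank}\Lambda(M)\le12\gamma\ell$.

Let $S,S'$ be rich and at distance at most $\beta\ell/2$, with such matrices $M,M'$. Then $\operatorname{rank}(M-M')\le\beta\ell$. By Observation 3.8(a), this rank is at most $24\gamma\ell$, and so $\mathrm{dist}(S,S')\le26\gamma\ell$. For small $\gamma$, transitivity follows.

Choose one member of each class and take its matrix. The subspaces $S_M$ with $M\in\ker\Lambda$ are rich, and they lie in distinct classes by Observation 3.8(a). So we may choose all of them. The distance bounds follow from the triangle inequality. ∎

#### The hypergraph

Let $t_0=\lfloor r/((2d+\Delta_0)D)\rfloor$ and $t=Dt_0$. We choose $r_0$ so that $t_0\ge1$. Consider $t\times d$ arrays $(z_{v,j})$ of points, with the rows divided into $t_0$ blocks of size $D$. An array is **admissible** if, in every block, the sum of the rows lies in $\mathcal R$.

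Place an expander $\Gamma$ on the rows. The **links** are the following pairs of cells:

- $\{(v,1),(v,j)\}$, for every row $v$ and $2\le j\le d$;
- $\{(u,1),(v,1)\}$, for every edge $uv$ of $\Gamma$.

The vertex set consists of $r$ copies of $X\times X$, so $n=r4^\ell$. Each admissible array gives one hyperedge. It lists the entries of the array, and then the sum of the two entries of each link, placing the $i$th listed point in the $i$th copy. This hypergraph is acyclic and has rank at most $r$. Let $k=r2^\ell$, and identify hyperedges with admissible arrays.

Put
$$\Xi=2^{d\ell t},\qquad a=2^{d\ell(t-t_0)+\ell t_0},\qquad\Theta=2^{\beta\ell t/16}.$$
For large $D$ we have $a\ge\Xi/\Theta$. We use two kinds of sets of hyperedges.

- A **fiber** consists of the admissible arrays with a given array of positions.
- For $M\in\mathcal M$ and $o\in X^{t\times d}$, the **container** $C_{M,o}$ consists of the admissible arrays with $y_{v,j}=Mx_{v,j}+o_{v,j}$ in every cell.

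If $M\in\ker\Lambda$, then $|C_{M,0}|=a$. This container is induced by listing the $r$ copies of $S_M$ in order, which takes $k$ vertices.

**Lemma 3.10.** *For every sequence $\sigma$ of length at most $k$, the set $E(\sigma)$ can be covered by at most $\Theta^{1/2}$ containers, $a\Theta^{-5/2}$ fibers and $2a\cdot2^{-\gamma^2\ell t_0/2}$ individual hyperedges.*

*Proof.* Let $U$ be the set of points used by $\sigma$, so $|U|\le r2^\ell$. Put $K=2^{\eta\ell}$, which exceeds $r$ for large $\ell$, and $\lambda=12\lambda_0+4$.

While some coset of an $\ell$-dimensional subspace contains at least $2^\ell/K^\lambda$ remaining points of $U$, remove those points as a **piece**. There are at most $P=K^{\lambda+1}$ pieces. Let $S(z)$ be the subspace of the piece containing $z$, and let $U_0$ be the set of points left over.

Set $\rho=(2\lambda+4)\eta\ell$. Call $(z,z')\in U^2$ **bad** if $z+z'\in U$ and either one of the two points is in $U_0$, or $\mathrm{dist}(S(z),S(z'))>\rho$. We claim that there are at most $3\cdot4^\ell/K$ bad pairs.

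Two pieces at distance more than $\rho$ represent any given sum at most $2^{\ell-\rho}$ times. All such pairs of pieces therefore contribute at most $P^2|U|2^{\ell-\rho}\le4^\ell/K$ bad pairs.

Now let $W$ count the pairs in $U_0\times U$ with sum in $U$, and suppose $W>4^\ell/K$. By two applications of Cauchy–Schwarz, $U_0$ has at least $W^4/|U|^5\ge8^\ell/K^9$ additive quadruples. Thus $|U_0|\ge2^\ell/K^3$, and Fact 3.6 applies with $L=K^{12}$. The resulting coset is covered by at most $K$ cosets of dimension $\ell$. One of them contains $2^\ell/K^\lambda$ points of $U_0$, which is impossible. This proves the claim.

We divide the arrays of $E(\sigma)$ into four cases, each excluding the earlier ones.

*Case 1: at least $\eta t$ links carry bad pairs.* The graph of links has bounded degree, so $\Omega(\eta t)$ of these links are disjoint. The number of such arrays is at most $O_r(1)\,\Xi\,K^{-\Omega(\eta t)}$. Since $\Xi\le a2^{d\ell t_0}$ and $t=Dt_0$, this is at most $a2^{-\ell t_0}$ for large $D$.

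In the other cases, call a row **broken** if a bad link touches it. At most $2\eta t$ rows are broken. For an unbroken row $v$, all entries lie in pieces whose subspaces are within $\rho$ of $S_v=S(z_{v,1})$. Put $s_v=s(S_v)$ for unbroken rows, and $s_v=0$ for broken rows.

*Case 2: at least $t/2$ rows have $s_v\ge\beta\ell/2$.* In such a row, the position of $z_{v,1}$ has at most $P2^{\ell-\beta\ell/2}$ possible values. These arrays therefore lie in at most $(2P)^t\,\Xi\,\Theta^{-4}\le a\Theta^{-5/2}$ fibers.

In the remaining cases, let $N$ be the number of rows with $s_v>\beta\ell$. Apply expansion to the sets $\{v:s_v>\theta\}$ and integrate over $\beta\ell/2\le\theta\le\beta\ell$. This gives
$$N\beta\ell/2\le\sum_{uv\in\Gamma}|s_u-s_v|\le\Delta_0t\rho+2\eta t\Delta_0\ell=O(\eta\ell t).$$
Call an unbroken row rich or poor if $S_v$ is. We have shown that all but $O(\eta t)$ rows are rich or poor.

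*Case 3: at least $\gamma t$ rows are poor.* At least $\gamma t_0$ blocks contain a poor row. All but $O(\eta t_0)$ blocks contain a rich or poor row. In each of those, designate one such row, poor if possible. There are $O_r(1)$ choices of designated rows and their types.

Every other row has at most $|U|^d$ possibilities. Once these are fixed, each designated row must lie in a prescribed coset of $\mathcal R$. There are at most $P^d$ choices of its pieces. By (5) and Observation 3.8(b), it has at most $P^d2^{\ell+d\rho}$ possibilities, and fewer by a factor $2^{\gamma\ell}$ if it is poor. A block without a designated row costs an extra factor of at most $2^{d\ell}$. The number of arrays is thus at most
$$O_r(1)\cdot a\cdot2^{O(\eta)\ell t_0}\cdot2^{-\gamma^2\ell t_0}\le a2^{-\gamma^2\ell t_0/2}.$$

*Case 4: all other arrays.* Now at most $2\gamma t$ rows are not rich. Delete them from $\Gamma$. By expansion, the components of size at most $t/2$ have total size at most $2\gamma t\Delta_0$. So one component contains all but $O(\gamma t)$ rows.

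Adjacent rows of this component have subspaces within $\rho\le\beta\ell/2$ of each other. By Lemma 3.9, all these subspaces belong to one class. Its matrix $M$ is determined by a piece, so it has at most $P$ possible values.

Every entry $(x,y)$ in the component lies in a piece whose subspace is within $28\gamma\ell$ of $S_M$. Given $M$, its offset $y-Mx$ therefore has at most $P2^{28\gamma\ell}$ possible values. Allow arbitrary offsets in the other rows. The number of containers needed is at most
$$P\cdot2^t\cdot\big(P2^{28\gamma\ell}\big)^{dt}\cdot2^{O(\gamma)\ell t}=2^{O(\gamma)\ell t}\le\Theta^{1/2}.\qquad∎$$

*Proof of Theorem 2.4.* We apply Lemma 3.3 with $T=a/2$. Give each container capacity $b=a/\Theta$, and each fiber capacity $4\Theta$.

Suppose $b(J)\le4T$. Then $J$ includes at most $2\Theta$ containers. We bound $\mathrm{ov}(J)$ by the sum of pairwise intersections.

- Distinct fibers are disjoint, and a fiber meets a container in at most one array. So each fiber accounts for at most $2\Theta$, which is half its capacity.
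- Distinct containers with the same matrix are disjoint. By Lemma 3.9, containers with different matrices share at most $\Xi2^{-\beta\ell dt/4}=\Xi\Theta^{-44}$ arrays. So each container accounts for at most $2\Xi\Theta^{-43}\le b/2$.

The hypothesis of Lemma 3.3 holds. Let $\mathcal P$ index the containers $C_{M,0}$ with $M\in\ker\Lambda$. Each objective $h_j$ then has optimum $a/2$.

On the other hand, Lemma 3.10 and subadditivity show that every $\sigma$ of length at most $k$ satisfies
$$h(E(\sigma))\le a\Theta^{-1/2}+4a\Theta^{-3/2}+2a2^{-\gamma^2\ell t_0/2}<\tfrac a2\,n^{-cr}.$$
Here $c>0$ is an absolute constant, because $t_0$ is at least a fixed positive multiple of $r$ and $\log n=2\ell+\log r$.

Finally, $Q\le n^{(\log n)/20}$ implies $Q\le2^{\ell^2/4}$ for large $\ell$. The exceptional probability in Lemma 3.3 is at most $(Q+1)\Theta/2^{\ell^2/2}=o(1)$. ∎

## 4 Applications

### 4.1 Sets under Arbitrary Constraints

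Since $h$ is monotone, any known family of sets can be replaced by its closure under subsets. Theorem 2.1 therefore gives an $O(m^{1/3})$-approximation for maximizing $h$ over any known family on $m$ elements, with polynomially many queries. This improves the factor $O(\sqrt m\log m)$ obtained through Goemans et al. (2009). Theorem 2.2 shows that the exponent $1/3$ is optimal.

### 4.2 Queries versus Time

Take $k=\sqrt n$, and consider a random $r$-uniform hypergraph with edge probability $n^{-(r-1)/2}$. By a Chernoff bound and a union bound, with high probability every $k$ vertices span $O(k\log n)$ edges. The hypergraph Dense versus Random conjecture (Chlamtáč et al., 2017, Conjecture 1.5) asserts that no polynomial-time algorithm distinguishes it from a hypergraph in which some $k$ vertices span $k^{(r+1)/2-\varepsilon}$ edges.

Orient all edges along a fixed order, and let $h$ count edges. The conjecture then excludes polynomial-time $n^{(r-1)/4-\varepsilon}$-approximations for sequences.

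For $r\ge15$ we have $\kappa r<(r-1)/4$. By Theorem 2.3, no choice of monotone submodular objectives can turn this barrier into a superpolynomial query lower bound. The situation differs from that of sets of $k$ items, where the query threshold and the NP-hardness threshold are both $1-1/e$ (Nemhauser and Wolsey, 1978; Feige, 1998).

## 5 Conclusion

With polynomially many value queries and unrestricted computation, the best approximation factor for submodular sequences is $m^{1/3}$, up to a logarithmic factor, on general hypergraphs. It is $n^{\Theta(r)}$ on hypergraphs of large fixed rank $r$.

Two questions remain open. We do not determine the constant in the second exponent, which lies between $c$ and $0.2325$. We also do not know whether the exponent $1/3$ is attained by hypergraphs with only $\mathrm{poly}(m)$ vertices.
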